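# Categorization of Finite POMDPs by Exact Agent Memory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) acts on a summary of its past. The summary may be a finite state machine, a set of particles, or the state of a recurrent network. It may be asked to predict observations, to predict values, or to choose actions. Each choice singles out the environments in which that task can be done without error. Describing these classes tells us what we assume about an environment when we assume that a memory is sufficient for it.

Ivanov [10] proposed organizing POMDPs in this way, using three targets from state abstraction [12]: the model, the optimal values $Q^*$, and an optimal policy $\pi^*$. For deterministic memory the three classes form a chain, and the model class is described by trajectory sets, which group histories with the same future. For stochastic memory he found mostly counterexamples, some of them infinite environments, and gave no description of the classes.

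This work determines the hierarchy for **finite discounted POMDPs**, with memory required to be **exact after every possible trajectory**. There are three results.

- **Model (Theorem 3.2).** Stochastic memory is governed by the time reversal of trajectory sets. If there are finitely many *backward* trajectory sets, one finite stochastic memory function is exact for every initial distribution. Otherwise no finite stochastic memory is exact, unless the initial distribution lies on a fixed algebraic hypersurface. For rational data the criterion is decidable.
- **Values and policies (Theorem 4.1).** Suppose $Q^*$ is represented by a finite stochastic memory, a polynomial recurrence, or a real-analytic recurrent network on a compact box. Then some finite *deterministic* memory supports an optimal policy. Such a memory exists exactly when the Hankel matrix of probability-weighted optimal values has finite rank.
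- **The hierarchy (Theorem 4.3).** The three targets and the two kinds of finite memory divide finite POMDPs into exactly eight categories.

The classical work on exact finite controllers is Sondik's sufficient condition of finite transience [14] and Hansen's correspondence between controllers and value vectors [9]. Recent work bounds the error of approximate finite memories [7, 11], and shows that linear recurrences can carry belief logits under deterministic transitions [17]. Time-reversed predictive states appear in computational mechanics [5], without the connection to stochastic memory. The algebraic tools come from weighted automata [1–4, 13] and are credited where they are used.

## 2 Background

### 2.1 POMDPs and Trajectories

A finite POMDP has $n$ states, finite action and observation sets $A$ and $O$, reward vectors $r_a\in\mathbb R^n$, a discount $\gamma\in(0,1)$, and an initial distribution $b$, called the *prior*. For a letter $\sigma=(a,o)$, let $M_\sigma(s,s')$ be the probability that action $a$ in state $s$ produces observation $o$ and next state $s'$.

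A trajectory is a word $\tau$ over $A\times O$, and $M_\tau$ is the product of the matrices of its letters. Write
$$v(\tau)=bM_\tau,\qquad P(\tau)=v(\tau)\mathbf 1 .$$
The trajectory is *possible* if $P(\tau)>0$, and its belief is then $b_\tau=v(\tau)/P(\tau)$. I call the vectors $M_\sigma\mathbf 1$ and $r_a$ *tests*. As $\alpha$ ranges over the tests, the numbers $b_\tau\alpha$ are the next-observation probabilities and the expected rewards.

The optimal values satisfy $V^*(\tau)=\max_aQ^*(\tau,a)$ and
$$P(\tau)Q^*(\tau,a)=v(\tau)r_a+\gamma\sum_oP(\tau ao)V^*(\tau ao). \tag{1}$$
Terms for impossible trajectories are read as zero.

### 2.2 Agents With Memory

A *stochastic memory* with $k$ states has an initial distribution $\phi_0$ and a $k\times k$ stochastic matrix $T_\sigma$ for each letter. After $\tau$ its state has distribution $\phi(\tau)=\phi_0T_\tau$. It is *deterministic* if $\phi_0$ and all rows are point masses. It *represents* a function $F$ if there is a readout $f\in\mathbb R^k$ with $F(\tau)=\phi(\tau)f$ for all possible $\tau$.

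Following [10], a memory is

- **Model-optimal** if it represents $\tau\mapsto b_\tau\alpha$ for every test, with the observation readouts forming a distribution for each memory state and action;
- **$Q^*$-optimal** if it represents $Q^*(\cdot,a)$ for every $a$;
- **$\pi^*$-optimal** if some policy $\sum_m\phi(\tau)_m\,\pi(\cdot\mid m)$ plays only maximizers of $Q^*(\tau,\cdot)$ at every possible $\tau$.

In [10] the readout also sees the current observation. This changes memory sizes by a factor of at most $|A||O|$ and changes no class. An initial observation is handled by conditioning the prior on it.

I also consider memories with a real state $x(\tau)\in\mathbb R^d$, updated by $x(\tau\sigma)=F_\sigma(x(\tau))$. Such a memory is *linear* or *polynomial* if its updates and readouts are. A stochastic memory is a linear one with $x=\phi$. A function $F$ on words is computed by a linear memory of dimension $d$ exactly when its Hankel matrix $(F(\tau u))_{\tau,u}$ has rank at most $d$ [4].

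## 3 Backward Trajectory Sets

Count expected rewards as part of the future. The Myhill–Nerode argument then shows that a finite deterministic Model-optimal memory exists exactly when there are finitely many trajectory sets.

Stochastic memory can do more. If observations carry no information about the state, the agent can simulate the hidden state, and this one sample gives unbiased predictions forever. Informative observations are the obstacle, because a sample cannot be conditioned after it has been drawn. The remedy is to draw a sample in advance for each kind of evidence that might arrive.

### 3.1 Construction

For a continuation $u$, let $\beta_u=M_u\mathbf 1$ be its likelihood vector. For a test $\alpha$ and a state with $\beta_u(s)>0$, put
$$h_{u,\alpha}(s)=\frac{(M_u\alpha)(s)}{\beta_u(s)} .$$
This is the prediction after $u$ of an agent that knows $u$ began in $s$. The other rows of $M_u$ are zero. So whenever $\tau u$ is possible,
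$$b_{\tau u}\alpha=\sum_{s:\,\beta_u(s)>0}\frac{b_\tau(s)\beta_u(s)}{b_\tau\beta_u}\,h_{u,\alpha}(s). \tag{2}$$

**Definition 3.1** (Backward trajectory set)**.** A word $u$ is *live* if $h_{u,\alpha}$ is nonconstant for some test $\alpha$. The *backward trajectory sets* are the classes of live words with proportional likelihood vectors.

Thus a word is live when its starting state still matters after it ends. Two live words are grouped when they give the same evidence about that state. Neither notion depends on the prior.

**Theorem 3.2.** *Consider a finite POMDP with $r$ backward trajectory sets.*

1. *If $r$ is finite, there is a stochastic memory with at most $n^r$ states that is Model-optimal for every prior. Only its initial distribution depends on the prior.*
2. *If $r$ is infinite, then for almost every prior no polynomial memory represents all the predictions $b_\tau\alpha$.*
3. *If $r$ is infinite, there is a polynomial, not identically zero on the simplex, that vanishes at every prior for which a linear or finite stochastic memory represents all the predictions.*
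4. *For rational $M_\sigma$ and $r_a$, it is decidable whether $r$ is finite.*

For almost every prior, then, a polynomial memory of any dimension and degree is exact only if a finite stochastic memory is. The next four subsections prove the four parts.

### 3.2 Backward Sets and Memory

*Proof of part 1.* If the empty word is not live, every test is constant and one state suffices. Otherwise choose a likelihood vector $\beta_i$ from each backward set. The memory holds one particle $x_i\in\operatorname{supp}\beta_i$ for each $i$.

Initially, draw $x_i$ with probabilities proportional to $b(s)\beta_i(s)$. If these are all zero, choose it arbitrarily.

On reading $\sigma$, update the particles simultaneously. For particle $i$, let $\eta=M_\sigma\beta_i$. If $\eta=0$, leave it unchanged. Otherwise choose a source state $s$:

- if $\eta$ is proportional to some $\beta_j$, let $s=x_j$;
- if not, let $s$ be a fixed state in the support of $\eta$.

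Then draw the new particle from
$$\Pr(x_i'=s')=\frac{M_\sigma(s,s')\beta_i(s')}{\eta(s)} .$$
This kernel is a Doob transform, as used in twisted particle filters [16].

I claim that after reading $\tau$,
$$\mathbb E\,h_{u,\alpha}(x_i)=b_{\tau u}\alpha \tag{3}$$
for every test $\alpha$ and every $u$ in backward set $i$ such that $\tau u$ is possible. For empty $\tau$ this is (2).

Assume the claim for $\tau$, and let $u$ lie in set $i$ with $\tau\sigma u$ possible. Then $\eta$ is a positive multiple of $\beta_{\sigma u}\ne0$, and
$$\mathbb E[h_{u,\alpha}(x_i')\mid s]=\frac{(M_\sigma M_u\alpha)(s)}{(M_\sigma\beta_u)(s)}=h_{\sigma u,\alpha}(s).$$
If $\sigma u$ is live, then $s$ is the particle of its backward set, and the induction hypothesis gives expectation $b_{\tau\sigma u}\alpha$. If $\sigma u$ is not live, then $h_{\sigma u,\alpha}$ is constant, and (2) shows that the constant is $b_{\tau\sigma u}\alpha$. This proves (3).

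Take $u$ empty in (3). The readout $\alpha(x_i)$ represents $b_\tau\alpha$, and the observation readouts form a distribution because $\sum_oM_{ao}\mathbf 1=\mathbf 1$. □

For example, place a robot in one of two hallways, with position-dependent rewards. Its moves slip at hallway-dependent rates and produce no information, while a separate action reveals the hallway. There can be infinitely many trajectory sets, but there are at most three backward sets. The robot keeps an unconditional particle and one particle for each hallway.

### 3.3 Necessity of Finitely Many Sets

All outputs of a polynomial memory lie in one finitely generated ring. This is the familiar necessary condition in the Hadamard quotient problem [15]. Here it fails because each backward set contributes a new denominator. The commutative algebra in this subsection and the next is standard [6].

*Proof of part 2.* Let $K$ be the countable field generated by the entries of the $M_\sigma$ and $r_a$. Almost every prior has positive coordinates, with $b_1,\dots,b_{n-1}$ algebraically independent over $K$. Fix such a prior and let $B=K[b_1,\dots,b_{n-1}]$. The map $y\mapsto by$ identifies $K^n$ with the polynomials in $B$ of degree at most one. The constants correspond to multiples of $\mathbf 1$.

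Suppose a polynomial memory represents all predictions. Let $C\subset\mathbb R$ be the ring generated by $B$, the initial memory state, and the coefficients of the updates and readouts. Every prediction lies in $C$. It also lies in the fraction field of $B$.

By Noether normalization there are a nonzero $D\in B$ and elements $t_1,\dots,t_e$, algebraically independent over $B$, such that $C[1/D]$ is integral over $B[1/D][t_1,\dots,t_e]$. The latter ring is a unique factorization domain, so it is integrally closed. Every prediction therefore lies in it. Since a prediction does not involve the $t_i$, it lies in $B[1/D]$.

Let $u$ be live, with $\beta_u$ not proportional to $\mathbf 1$. Then $b\beta_u$ has degree one and is prime in $B$. Choose a test for which $M_u\alpha$ is not a multiple of $\beta_u$. The prime $b\beta_u$ does not divide $bM_u\alpha$, yet
$$\frac{bM_u\alpha}{b\beta_u}\in B[1/D].$$
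So $b\beta_u$ divides $D$. Different backward sets give nonassociate primes, and $D$ has finitely many prime factors. Hence $r$ is finite. □

### 3.4 Exceptional Priors

The preceding proof says nothing about rational priors. To reach them, I show that the dimension needed by an exact linear memory is bounded independently of the prior.

For a test $\alpha$ and a prior $b$ with full support, define
$$G_{b,\alpha}(w,u)=\frac{bM_wM_u\alpha}{bM_wM_u\mathbf 1},$$
with value zero when $M_wM_u=0$.

**Lemma 3.3.** *There is a number $N$, depending only on the matrices $M_\sigma$, such that the rank of every $G_{b,\alpha}$ is either infinite or at most $N$.*

*Proof.* Take all positive multiples of the nonzero matrices $M_u$. Split them by their pattern of zero entries. Split each part again by the irreducible components of its real Zariski closure.

This covers the matrices by finitely many cones $X$. Each has a single zero pattern, and its ring $R_X$ of polynomial functions is a graded integral domain. The integral closure $\bar R_X$ is a finitely generated graded $R_X$-module, so its degree-one part has finite dimension $d_X$.

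Fix two cones $X$ and $Y$. The product $xy$ is zero either for all $x\in X$, $y\in Y$, or for none. In the second case define
$$g_y(x)=\frac{bxy\alpha}{bxy\mathbf 1},$$
and let $W$ be the real span of these functions on $X$. The corresponding block of $G_{b,\alpha}$ has rank $\dim W$. Suppose that this is finite and nonzero.

The functions $g_y$ cannot be covered by finitely many proper subspaces of $W$. Indeed, each proper subspace is annihilated by a nonzero functional, which can be written $f\mapsto\sum_lc_lf(x_l)$ with $x_l\in X$. The function $y\mapsto\sum_lc_lg_y(x_l)$ is rational, defined throughout $Y$, and not identically zero. Since $R_Y$ is a domain, finitely many such functions are simultaneously nonzero somewhere on $Y$.

Each height-one prime $\mathfrak p$ of $\bar R_X$ defines a valuation $\operatorname{ord}_{\mathfrak p}$. Let $m_{\mathfrak p}$ be its minimum on $W$. This minimum is attained on any basis, so it is negative for only finitely many $\mathfrak p$. For each of these primes, the elements of order greater than $m_{\mathfrak p}$ form a proper subspace. Choose $y_0$ so that $g_{y_0}$ avoids all these subspaces, and put $\ell(x)=bxy_0\mathbf 1$.

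Let $f\in W$. At a prime with $m_{\mathfrak p}<0$,
$$\operatorname{ord}_{\mathfrak p}(f\ell)\ge\operatorname{ord}_{\mathfrak p}(g_{y_0}\ell)\ge0,$$
because $g_{y_0}\ell$ is a polynomial. At every other prime both $f$ and $\ell$ have nonnegative order. A normal Noetherian domain is the intersection of its localizations at height-one primes, so $f\ell\in\bar R_X$.

The element $f\ell$ is homogeneous of degree one, so $\dim W\le d_X$. Summing over blocks gives $N=\sum_{X,Y}d_X$. □

*Proof of part 3.* Take a full-support prior $b^*$ to which part 2 applies. Some $G_{b^*,\alpha}$ has infinite rank, since otherwise a linear memory would represent all predictions. Choose a nonzero minor of it of size $N+1$.

This minor is a nonzero rational function of the prior. At any full-support prior where it does not vanish, Lemma 3.3 makes the rank infinite. An exact linear memory of dimension $k$ would instead give rank at most $k$ on each of the finitely many blocks above. Clearing the minor's denominators and multiplying by $\prod_sb_s$ gives the required polynomial. □

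Exceptions do occur. A noisy sensor for a fixed hidden bit has infinitely many backward sets, but no memory is needed if the prior already determines the bit.

### 3.5 Practical Considerations

Bell and Smertnig [2] give an algorithm that takes a rational vector and finitely many rational matrices and returns the *linear hull* of the orbit. This is the smallest finite union of linear subspaces containing it.

*Proof of part 4.* Let $z_u=(\beta_u,\omega_u)$, where $\omega_u$ lists the exterior products $M_u\alpha\wedge\beta_u$ over all tests. The word $u$ is live exactly when $\omega_u\ne0$. Also $z_{\sigma u}=L_\sigma z_u$ for rational matrices $L_\sigma$. Compute the linear hull of the $z_u$.

I claim that $r$ is finite exactly when each subspace of the hull either has $\omega=0$ or has a $\beta$-projection of dimension at most one. This condition clearly makes $r$ finite.

Conversely, suppose $r$ is finite. The orbit, and hence its hull, is covered by the subspace $\{\omega=0\}$ and the $r$ subspaces on which $\beta$ is a multiple of $\beta_i$. Over an infinite field, a subspace covered by finitely many subspaces lies in one of them. □

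## 4 Finite Memory Functions

If a deterministic memory represents $Q^*$, the agent can act greedily on it. This fails for stochastic memory. The agent holds one sample $m$, whereas $Q^*$ is an average over $m$, and the best action for the sample need not be best on average. Section 4.1.4 gives a countable POMDP in which no finite memory can repair this. In a finite POMDP one always can, and the reason applies to much more general memories.

An *analytic memory* has a state $x(\tau)\in X$, updates $F_\sigma:X\to X$, and readouts $N(x)/D(x)$, where $D(x(\tau))\neq0$ for every word. I require one of the following:

- $X=\mathbb R^d$, and $F_\sigma,N,D$ are polynomial;
- $X$ is a compact box, and $F_\sigma,N,D$ are real-analytic near $X$.

The first case includes stochastic memory. The second includes tanh networks and gated recurrent units with analytic output layers, in exact arithmetic.

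### 4.1 Existence of Optimal Memory Functions

**Theorem 4.1.** *For a finite discounted POMDP with any fixed prior, the following are equivalent.*

- *(a) Some finite deterministic memory is $\pi^*$-optimal.*
- *(b) Some finite stochastic memory is $\pi^*$-optimal.*
- *(c) The Hankel matrix of $H(\tau)=P(\tau)V^*(\tau)$ has finite rank $\rho$.*
- *(d) Some analytic memory represents $Q^*$.*

*In this case the smallest size $K$ in (a) satisfies $\rho/n\le K\le|A|^{n+\rho}$. If a $k$-state stochastic memory is $Q^*$-optimal, then $K\le|A|^{1+|A||O|nk}$.*

Optimality of an action is an inequality, but the Bellman equation turns it into an equality: a nonnegative slack must vanish. At every trajectory at least one slack vanishes. The main step is to select one using finite memory.

#### 4.1.1 Selecting a Vanishing Slack

The next lemma is related to the theorem of Restivo and Reutenauer that a language is regular if both it and its complement are supports of rational series [13]. Using algebraic sets as automaton states follows [1], and chain conditions are applied to polynomial automata in [3].

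Let $\Omega$ be a set with a starting point $z_0$ and maps $\Psi_\sigma:\Omega\to\Omega$. Let $\Psi_u$ apply the letters of $u$ in order, and put $z(\tau)=\Psi_\tau(z_0)$.

**Lemma 4.2.** *Let $e_\lambda:\Omega\to\mathbb R$, $\lambda\in\Lambda$, be finitely many functions such that at each $z(\tau)$ at least one vanishes. Suppose all $e_\lambda\circ\Psi_u$ lie in a finitely generated module over a Noetherian ring of real functions on $\Omega$.*

*Then a finite deterministic memory can output, after every $\tau$, a label $\lambda$ with $e_\lambda(z(\tau))=0$. If the $e_\lambda\circ\Psi_u$ span a real vector space of dimension at most $d$, then $|\Lambda|^d$ states suffice.*

*Proof.* Call $C\subseteq\Omega$ *good* if for every word $u$ there is a $\lambda$ such that $e_\lambda\circ\Psi_u$ vanishes on all of $C$. The set $\{z_0\}$ is good. If $C$ is good, so is $\Psi_\sigma(C)$.

Build a tree of subsets with root $\Omega$. A good node is a leaf. At any other node $C$, choose a word $u$ witnessing that it is not good, and give it the children
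$$C\cap\{e_\lambda\circ\Psi_u=0\},\qquad\lambda\in\Lambda .$$
Every good subset of $C$ lies in one of these children.

Along a branch, each new function fails to vanish on the common zero set of the earlier ones. It therefore lies outside the submodule they generate. The ascending chain condition makes every branch finite, so König's lemma makes the tree finite. In the vector space case the depth is at most $d$, and there are at most $|\Lambda|^d$ leaves.

It follows that every good set lies in a leaf. Take the leaves as memory states, and start at one containing $z_0$. On letter $\sigma$, move from $C$ to a fixed leaf containing $\Psi_\sigma(C)$. By induction the current leaf contains $z(\tau)$. Label each leaf by a $\lambda$ for which $e_\lambda$ vanishes on it. □

#### 4.1.2 Extracting Deterministic Memory - $Q^*$ and $\pi^*$

*Proof of Theorem 4.1.*

**(a) ⇔ (b).** Deterministic memory is a special case of stochastic memory. Conversely, fix one outcome in the support of $\phi_0$, of each row of each $T_\sigma$, and of each $\pi(\cdot\mid m)$. The resulting deterministic state always lies in the support of $\phi(\tau)$, so its action is optimal.

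**(a) ⇒ (c), (d).** Let $m(\tau)$ be the memory state. Let $\alpha_m(s)$ be the return of the controller started in memory state $m$ and hidden state $s$. Let $\alpha_{m,a}(s)$ be the same return with the first action forced to be $a$. The controller is optimal after every possible trajectory, so
$$H(\tau)=v(\tau)\alpha_{m(\tau)},\qquad Q^*(\tau,a)=\frac{v(\tau)\alpha_{m(\tau),a}}{P(\tau)}. \tag{4}$$

The vector $v(\tau)\otimes\phi(\tau)$ updates linearly, and $H$ is linear in it. Thus $\rho\le nK$.

For (d), also store the support of $v(\tau)$ as a one-hot vector, which updates linearly. Use the numerator in (4), and let $D$ be $P(\tau)$ plus the indicator of empty support.

**(c) ⇒ (a).** Write $H(\tau)=y(\tau)c$ with $y(\tau)\in\mathbb R^\rho$ and $y(\tau\sigma)=y(\tau)L_\sigma$. On pairs $z=(v,y)$ define
$$e_a(v,y)=yc-vr_a-\gamma\sum_oyL_{ao}c .$$
By (1),
$$e_a(z(\tau))=P(\tau)\big(V^*(\tau)-Q^*(\tau,a)\big).$$
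At every word this vanishes for some $a$. At a possible trajectory it vanishes exactly for the optimal actions. Lemma 4.2 applies with $\Lambda=A$ and $d=n+\rho$.

**(d) ⇒ (a).** Write the readouts over a common denominator as $q_a=N_a/D$. Let $\Omega=\mathbb R^n\times X$ and $\Psi_\sigma(v,x)=(vM_\sigma,F_\sigma(x))$. A label is a map $\lambda:A\times O\to A$, proposing an action after each next letter. Define
$$s_\lambda(v,x)=\sum_a\big[(v\mathbf 1)\,q_a(x)-vr_a\big]-\gamma\sum_\sigma(vM_\sigma\mathbf 1)\,q_{\lambda(\sigma)}(F_\sigma(x)).$$
Summing (1) over $a$ gives
$$s_\lambda(z(\tau))=\gamma\sum_\sigma P(\tau\sigma)\big[V^*(\tau\sigma)-Q^*(\tau\sigma,\lambda(\sigma))\big]. \tag{5}$$
All terms are nonnegative and $\gamma>0$. So (5) vanishes exactly when $\lambda(\sigma)$ is optimal at every possible $\tau\sigma$. Such a label always exists.

Clear denominators by multiplying $s_\lambda$ by $D(x)\prod_\sigma D(F_\sigma(x))$, and call the result $e_\lambda$. The multiplier is nonzero at every $z(\tau)$.

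Each $e_\lambda\circ\Psi_u$ has the form $\sum_sv_sf_s(x)$, where the $f_s$ are polynomial or analytic near $X$. The polynomial ring is Noetherian by Hilbert's basis theorem. The ring of real-analytic functions near a compact box is Noetherian by Frisch's theorem [8]. So Lemma 4.2 applies to the module generated by $v_1,\dots,v_n$.

Run the resulting memory, and store the current action as well. Start with an optimal first action. On reading $\sigma$ in a state labelled $\lambda$, store $\lambda(\sigma)$. By (5), the stored action is optimal at every possible trajectory.

For a $k$-state stochastic memory, $D=1$ and all the functions are bilinear in $v$ and $x$. Then $d\le nk$ and $|\Lambda|=|A|^{|A||O|}$, which gives the stated bound. □

#### 4.1.3 Deterministic Memory Can Be Exponentially Larger - $Q^*$ and $\pi^*$

An exponential increase in Theorem 4.1 cannot be avoided, even with two actions and two observations.

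Take $n=2L$ states $(j,c)$, with $1\le j\le L$ and $c\in\{0,1\}$, and start at $(1,0)$. Each observation $o$ is a fresh fair bit. For $j<L$, the state moves to $(j+1,c)$ or $(1,o)$ with equal probability. For $j=L$ it moves to $(1,o)$. Actions are bits and do not affect transitions. The reward is $-1$ for playing $a\ne c$ in state $(L,c)$, and zero otherwise.

In state $(L,c)$, the bit $c$ is the $L$th most recent observation, counting the initial zero as an observation. Playing that observation never loses, so $V^*=0$ and $Q^*(\tau,a)=b_\tau r_a$. All likelihood vectors are constant, so Theorem 3.2 gives a $Q^*$-optimal stochastic memory with at most $n$ states.

From time $L$ onward, $j=L$ has positive probability, so the optimal action is unique. Two strings of $L$ observations that differ at position $p$ require different actions $p-1$ steps later. A deterministic $\pi^*$-optimal memory therefore needs at least $2^{n/2}$ states.

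#### 4.1.4 Stochastic Memory Can't Compare - Model and $\pi^*$

The chain from Model to $Q^*$ to $\pi^*$ stated in [10] holds for deterministic memory. For stochastic memory, the examples here show the following.

- In a finite POMDP, a Model-optimal memory doesn't imply a finite $Q^*$-optimal or $\pi^*$-optimal memory.
- In a countable POMDP, a $Q^*$-optimal memory doesn't imply a finite $\pi^*$-optimal memory.

The POMDP **Compare** has two hidden bits, both initially one, and a single observation. Action $d_i$ clears bit $i$ with probability $1/2$ and pays nothing. Action $c_i$ pays the value of bit $i$ and clears both bits. All likelihood vectors equal $\mathbf 1$, so a stochastic Model-optimal memory exists.

Let $p_i$ be the probability that bit $i$ is one. Then $V^*=\max(p_1,p_2)$. After $d_1^id_2^j$, the unique optimal action is $c_1$ if $i<j$ and $c_2$ if $i>j$.

A finite deterministic memory identifies $d_1^i$ with $d_1^{i'}$ for some $i'\ge i+2$. It then fails on one of them after the continuation $d_2^{i+1}$. By Theorem 4.1, no finite stochastic memory is $\pi^*$-optimal or $Q^*$-optimal. Since $Q^*$ is piecewise linear in $(p_1,p_2)$, the example also shows that Theorem 4.1 does not extend to piecewise linear readouts.

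For the second claim, make the pair $(p_1,p_2)$ itself the hidden state, starting at $(1,1)$. Action $c_i$ pays $p_i$ and moves to $(0,0)$. Action $d_i$ halves $p_i$ and pays $-\gamma$ times the larger coordinate of the new pair. Now $Q^*(c_i)=p_i$ and $Q^*(d_i)=0$, so a memory simulating the two bits of Compare is $Q^*$-optimal. The same comparison rules out a finite $\pi^*$-optimal memory, because the proof of (b) ⇒ (a) did not use finiteness of the POMDP.

### 4.2 The POMDP Hierarchy

Among finite discounted POMDPs with fixed priors, let $\mathsf{DM}$ and $\mathsf{SM}$ be those with a finite deterministic or stochastic Model-optimal memory. Define $\mathsf{DQ}$ and $\mathsf{SQ}$ in the same way for $Q^*$. By Theorem 4.1 the two $\pi^*$ classes coincide, and I call this class $\Pi$.

**Theorem 4.3.** *These classes satisfy*
$$\mathsf{DM}\subseteq\mathsf{DQ}\subseteq\mathsf{SQ}\subseteq\Pi,\qquad\mathsf{DM}\subseteq\mathsf{SM},\qquad\mathsf{SM}\cap\Pi\subseteq\mathsf{SQ}.$$
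*All eight patterns of membership consistent with these inclusions occur.*

*Proof.* For a deterministic Model-optimal memory, trajectories in the same memory state have the same rewards, observation probabilities, and next memory states. Value iteration gives $\mathsf{DM}\subseteq\mathsf{DQ}$, as in [12]. The inclusions $\mathsf{DM}\subseteq\mathsf{SM}$ and $\mathsf{DQ}\subseteq\mathsf{SQ}$ are immediate. Theorem 4.1 gives $\mathsf{SQ}\subseteq\Pi$.

Now take a POMDP in $\mathsf{SM}\cap\Pi$. Each $\alpha_{m,a}$ in (4) is a convergent discounted sum of vectors $M_ur_{a'}$. Their span is finite-dimensional, so $\alpha_{m,a}$ is a finite linear combination of them. For $u=\sigma_1\cdots\sigma_t$ with $\tau u$ possible,
$$b_\tau M_ur_{a'}=\Big(\prod_{i=1}^tb_{\tau\sigma_1\cdots\sigma_{i-1}}M_{\sigma_i}\mathbf 1\Big)\,b_{\tau u}r_{a'} .$$

Replace each factor by its readout from the Model-optimal memory, which is a linear function of $\phi(\tau)$. The resulting identity also holds when $\tau$ is possible and $\tau u$ is not, because the factor at the first impossible letter is zero.

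A product of $t+1$ linear functions of $\phi(\tau)$ is represented by $t+1$ independent copies of the memory. Finitely many copies, together with the deterministic controller state, therefore represent $Q^*$. This proves the last inclusion.

The following POMDPs supply the examples.

- **Decay** has one hidden bit, initially one. Its only action pays the bit, clears it with probability $1/2$, and reveals nothing. It lies in $\mathsf{SM}\cap\Pi$, and hence in $\mathsf{SQ}$. Its values $2^{-t}/(1-\gamma/2)$ are all different, so it is not in $\mathsf{DQ}$.
- **Look** is Decay with zero rewards and a second action that reveals the bit and resets it to one. It is in $\mathsf{DQ}$. Words containing the second action are not live, so it is in $\mathsf{SM}$ by Theorem 3.2. It has infinitely many different observation probabilities, so it is not in $\mathsf{DM}$.
- **Sensor** has a fixed uniform hidden bit, one action, and zero rewards. Each observation equals the bit with probability $2/3$. After $i$ ones and $j$ zeros, the posterior is $p=2^i/(2^i+2^j)$. This is a Cauchy matrix with rescaled rows, so it has infinite rank. No finite stochastic memory represents the prediction $(1+p)/3$. Thus Sensor is in $\mathsf{DQ}$ but not in $\mathsf{SM}$.
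- **Paid Sensor** is Sensor with reward equal to the bit. It has one action, so it is in $\Pi$. Since $Q^*=p/(1-\gamma)$, it is in neither $\mathsf{SQ}$ nor $\mathsf{SM}$.

Finally, let $E+E'$ begin with a visible fair coin that selects which POMDP to run, duplicating actions as needed. Memories for the two branches can be joined, and a memory for the sum can be restricted to either branch. So the sum belongs to a class exactly when both branches do. Table 1 now contains all eight patterns. □

| | $\mathsf{DQ}$ | $\mathsf{SQ}\setminus\mathsf{DQ}$ | $\Pi\setminus\mathsf{SQ}$ | not $\Pi$ |
|---|---|---|---|---|
| $\mathsf{DM}$ | one-state POMDP | empty | empty | empty |
| $\mathsf{SM}\setminus\mathsf{DM}$ | Look | Decay | empty | Compare |
| not $\mathsf{SM}$ | Sensor | Decay + Sensor | Paid Sensor | Compare + Sensor |

Table 1: The eight categories of finite discounted POMDPs.

## 5 Conclusion

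For finite discounted POMDPs, exact memory gives the kind of structured hierarchy sought in [10]. Deterministic memory models an environment when it has finitely many trajectory sets. Apart from a hypersurface of priors, stochastic memory does so exactly when it has finitely many backward trajectory sets. Any stochastic or analytic memory that represents $Q^*$ implies an optimal finite deterministic controller, though that controller may be exponentially larger. Theorem 4.3 accounts for every relation among the five resulting classes.

These results concern zero error on all possible trajectories. They do not classify the improving memories of [10], or the exceptional priors in Theorem 3.2. The worst-case size of the deterministic controller is also not pinned down: for fixed alphabets and $k=n$, it lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$.
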